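# A Dimension-Free Number of Squares for Sobolev Densities and PSD Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning and sampling with positive semi-definite (PSD) models assume that the density is a sum of squares of functions in the Sobolev space $W_2^\beta$, with no control on the number of terms. We ask how many terms are needed. We prove that every such sum, finite or infinite, can be rewritten exactly with at most $\binom{3\beta}{\beta}+16\beta+28$ squares of the same regularity, in every dimension $d$. No dimension-free bound holds for polynomials or Hölder functions. The exponential growth in $\beta$ is necessary, and we determine the logarithm of the optimal number up to a universal factor for all $d,\beta\ge2$. Consequently, Gaussian PSD models achieve their approximation rate with a rank that depends on neither the dimension nor the precision.

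## 1 Introduction

A standard way to keep a model of a probability density non-negative is to write it as a sum of squares. PSD models [2, 3] do this with kernel expansions, and the number of squares is the rank of their coefficient matrix.

Marteau-Ferey, Bach and Rudi [1] sample from a density by first approximating it with such a model. Under their Assumption 1, the density is the square of one function in $W^\beta_2\cap L^\infty$, and they fit a model of rank one. Under their Assumption 2, it is a sum of arbitrarily many such squares, and they fit a full matrix. How many squares does the second assumption really involve?

In related settings, the answer grows with the dimension. The polynomial $1+|x|^2$ needs $d+1$ polynomial squares, and higher degrees need more [9, 10]. Fefferman and Phong [4] showed that non-negative $C^{3,1}$ functions are finite sums of $C^{1,1}$ squares, and further decompositions appear in [5, 6, 8]. The closest work to ours is by MacDonald [7]. He proves that the number of $C^{1,\alpha/2}$ squares needed for non-negative $C^{2,\alpha}$ functions lies between $(d+1)/2$ and $2^{d^2+d-1}$, and gives lower bounds at higher smoothness.

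We show that the Sobolev class of [1] behaves differently. Our contributions are the following.

1. In Sec. 3, we prove that a number of squares depending only on $\beta$ always suffices, with control of the norm. We also prove a lower bound that matches our upper bound up to a universal factor in the exponent.
2. In Sec. 4, we deduce that Gaussian PSD models of this rank reach Hellinger error $\varepsilon$ with $\varepsilon^{-d/\beta}$ centers, up to logarithms. Models of too small a rank lose in the exponent, however many centers they have.

All proofs are in the appendix.

## 2 Background on PSD models and sums of squares

Let $\mathcal X=(-1,1)^d$ and let $\beta\ge1$ be an integer. We write $|\cdot|$ for the Euclidean norm. Identities between Sobolev functions hold almost everywhere.

**Gaussian PSD models.** Let $k_\tau(x,y)=e^{-\tau|x-y|^2}$, with reproducing kernel Hilbert space $\mathcal H_\tau$. Given centers $x_1,\dots,x_m$ with kernel matrix $K$, and a matrix $A\succeq0$, the model is
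$$f(x)=\sum_{i,j=1}^mA_{ij}k_\tau(x,x_i)k_\tau(x,x_j).$$
Factoring a matrix $A$ of rank $r$ gives $f=v_1^2+\dots+v_r^2$. The $v_i$ lie in the span of the $k_\tau(\cdot,x_j)$, and $\sum_i\|v_i\|_{\mathcal H_\tau}^2=\operatorname{Tr}(AK)$.

**Sobolev sums of squares.** Following [1], let $\|p\|_{\rm sos}$ be the infimum of $\sum_i(\|q_i\|_{W_2^\beta(\mathcal X)}+\|q_i\|_{L^\infty(\mathcal X)})^2$ over finite decompositions $p=\sum_iq_i^2$. Let $J(d,\beta)$ be the least $r$ such that every finite sum of squares of $W_2^\beta(\mathcal X)$ functions is a sum of $r$ such squares. Taking the square root shows that $J(d,1)=1$.

**Polynomial sums of squares.** Let $\operatorname{py}(b,\ell)$ be the least $r$ such that every sum of squares of polynomials of degree at most $\ell$ in $b$ variables is a sum of $r$ polynomial squares. For example, $\operatorname{py}(b,1)=b+1$.

## 3 The number of squares

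### 3.1 A bound that does not depend on the dimension

Throughout, we set
$$\nu=\min(d,2\beta),\qquad N=\binom{\beta+\nu}{\beta}\le\binom{3\beta}{\beta},\qquad \bar J=N+16\beta+28 .$$

**Theorem 1 (Number of squares).** *Let $p=\sum_iq_i^2$ be a finite or countable sum with $\sum_i\|q_i\|^2_{W_2^\beta(\mathcal X)}<\infty$. There exist $u_1,\dots,u_{\bar J}\in W_2^\beta(\mathcal X)$ such that*
$$p=\sum_{i=1}^{\bar J}u_i^2,\qquad \sum_{i=1}^{\bar J}\|u_i\|^2_{W_2^\beta(\mathcal X)}\le C\sum_i\|q_i\|^2_{W_2^\beta(\mathcal X)},$$
*where $C$ depends only on $d$ and $\beta$.*

Nothing is assumed about the zeros of $p$, and $\beta$ may be smaller than $d/2$. Since $u_i^2\le p$, restricting the definition of $\|p\|_{\rm sos}$ to $\bar J$ terms changes it by at most a constant factor.

**Why the dimension disappears.** The function $(h^2+x_1^2+\dots+x_b^2)^{1/2}$ stays bounded in $W_2^\beta(\mathcal X)$ as $h\to0$ when $b>2\beta-2$. Thus the Sobolev norm tolerates singularities of large codimension, and only zeros of small codimension should force additional squares.

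**The construction.** Write $q=(q_1,\dots,q_n)$. We look for $u:\mathcal X\to\mathbb R^{\bar J}$ with $|u|=|q|$, in three steps.

1. If $q$ is a polynomial of degree $\beta$, its values on a $\nu$-dimensional coordinate slice span at most $N$ dimensions. Averaging the corresponding projections gives a matrix field $\Pi$ with $\Pi q=q$ and $\operatorname{Tr}\Pi\le N$. It is singular only in codimension greater than $2\beta$.
2. For general $q$, we glue these fields over all positions and scales. Gluing increases the rank, but it preserves the bound on the trace.
3. One Gaussian sketch turns these fields into projections of rank $\bar J$. We transport coordinates on their ranges from coarse to fine scales. The coordinates of $q$ converge to $u$.

The transport is Kato's [12]. Controlling singularities of large codimension by averaging over a random parameter is in the spirit of the projection argument of Hardt and Lin [13].

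### 3.2 Lower bounds

Let $\mu=\max(3/2,\beta/d)$.

**Theorem 2 (Lower bound).** *Let $1\le b\le d$ and $\ell\ge1$ satisfy $\ell+b/2<\beta$. Some probability density is a finite sum of squares of $C_c^\infty(\mathcal X)$ functions, but is not a sum of fewer than $\operatorname{py}(b,\ell)$ squares of $W_2^\beta(\mathcal X)$ functions. If $d,\beta\ge2$, such a pair $(b,\ell)$ exists with $\operatorname{py}(b,\ell)\ge\mu^{\min(d,\beta)/4}$.*

The proof transfers polynomial obstructions by rescaling, as in [6, 7]. The polynomials come from tensor powers of Scheiderer's example [10] and the dimension count of [9].

**Corollary 1.** *For all $d,\beta\ge2$,*
$$\mu^{\min(d,\beta)/4}\le J(d,\beta)\le\mu^{14\min(d,\beta)}.$$
*Moreover, $(3/2)^{\beta/4}\le\sup_dJ(d,\beta)\le\binom{3\beta}\beta+16\beta+28$.*

## 4 The rank of Gaussian PSD models

Approximating each $q_i$ separately gives a model whose rank can be as large as the number of centers. Theorem 1 removes this dependence.

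**Theorem 3 (Bounded rank suffices).** *There is a constant $C$, depending only on $d,\beta$, with the following property. Let $\varepsilon,\delta\in(0,1]$ and $\tau=\varepsilon^{-2/\beta}$. Draw*
$$m\ge C\varepsilon^{-d/\beta}\log^d\tfrac C\varepsilon\,\log\tfrac C{\varepsilon\delta}$$
*independent uniform centers in $\mathcal X$. With probability at least $1-\delta$, every density $p$ with $\|p\|_{\rm sos}<\infty$ admits a model $f$ on these centers with*
$$\operatorname{rank}A\le\bar J,\qquad\operatorname{Tr}(AK)\le C\|p\|_{\rm sos}\,\tau^{d/2},\qquad\|\sqrt f-\sqrt p\|_{L^2(\mathcal X)}\le C\|p\|_{\rm sos}^{1/2}\,\varepsilon .$$

Normalizing a nonzero $f$ at most doubles the last distance, which then becomes the Hellinger distance. The model has $\bar Jm$ coefficients instead of $m(m+1)/2$, and the sampler of [1] applies to it.

**Theorem 4 (Small ranks saturate).** *Let $1\le b\le d$, $\ell\ge1$, $r<\operatorname{py}(b,\ell)$ and $a,\kappa>0$. There are $c,C>0$ such that, for each $\tau\ge C$, some density $p$ with $\|p\|_{\rm sos}\le C$ satisfies*
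$$\|\sqrt f-\sqrt p\|_{L^2(\mathcal X)}\ge c\,\tau^{-(\ell+b/2)(1/2+\kappa)}$$
*for every model $f$ with kernel $k_\tau$, arbitrary centers, rank at most $r$ and $\operatorname{Tr}(AK)\le\tau^a$.*

**Interpretation of the results.** The error in Theorem 3 is of order $\tau^{-\beta/2}$. Taking $b=\ell=1$ in Theorem 4, rank-one models with polynomially bounded trace cannot have a better exponent than $3/4$, however large $\beta$ is. By Theorems 2 and 4, when $d\ge\beta\ge2$, the rank such models need to reach the exponent $\beta/2$ uniformly is $e^{\Theta(\beta)}$.

## 5 Extensions and future work

Only the number of squares is dimension-free. The constant in Theorem 1 depends on $d$, and a compactness argument leaves it non-explicit. Our construction also starts from a decomposition of $p$, so it does not show how to fit the low-rank model efficiently from evaluations of $p$. Finally, exact values remain to be found: for $\beta=2$, our bounds give $2\le\sup_dJ(d,2)\le75$.

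## References

[1] U. Marteau-Ferey, F. Bach, A. Rudi. Sampling from arbitrary functions via PSD models. arXiv:2110.10527, 2021.

[2] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.

[3] A. Rudi, C. Ciliberto. PSD representations for effective probability models. *NeurIPS*, 2021.

[4] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75, 1978.

[5] J.-M. Bony. Sommes de carrés de fonctions dérivables. *Bull. Soc. Math. France* 133, 2005.

[6] J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza. Nonnegative functions as squares or sums of squares. *J. Funct. Anal.* 232, 2006.

[7] S. F. MacDonald. Sum of squares decompositions in Hölder spaces. arXiv:2309.07275, 2023.

[8] U. Marteau-Ferey, F. Bach, A. Rudi. Second order conditions to decompose smooth functions as sums of squares. *SIAM J. Optim.* 34, 2024.

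[9] M. D. Choi, T. Y. Lam, B. Reznick. Sums of squares of real polynomials. *Proc. Sympos. Pure Math.* 58.2, 1995.

[10] C. Scheiderer. Sum of squares length of real forms. *Math. Z.* 286, 2017; arXiv:1603.05430.

[11] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[12] T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* 5, 1950.

[13] R. Hardt, F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40, 1987.

---

# Organization of the Supplementary Material

Appendix A fixes notation. Appendices B, C and D carry out the three steps of the proof of Theorem 1. Appendix E proves Theorem 2 and Corollary 1. Appendix F proves Theorems 3 and 4.

## A Definitions and notations

Let $L\ge2$ be an integer, chosen in Appendix C as a function of $d,\beta$. In Appendices A–D, constants $C$ depend only on $d,\beta,L$. **They never depend on the number $n$ of squares.**

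Let $t_j=L^{-j}$, and let $\mathcal D_j$ be the family of closed cubes $t_j(z+[0,1]^d)$, $z\in\mathbb Z^d$. The cubes $2Q$ and $3Q$ are concentric dilates of $Q$. For a smooth scalar, vector or matrix field $X$, define
$$[X]_j(x)=\sum_{|\alpha|\le\beta+1}\frac{t_j^{|\alpha|}}{\alpha!}\|\partial^\alpha X(x)\|,$$
using the operator norm. We write $[X]_j^F$ when the Frobenius norm is used. The Leibniz rule gives $[XX']_j\le[X]_j[X']_j$, and $[X]_{j+1}\le[X]_j$.

**Lemma 1 (Summing over scales).** *For smooth $w_j:\mathbb R^d\to\mathbb R^r$, $j\ge0$,*
$$\Big\|\sum_jw_j\Big\|^2_{W_2^\beta}\le C\sum_jt_j^{-2\beta}\big\|[w_j]_j\big\|^2_{L^2}.$$
*The series converges in $W_2^\beta$ if the right side is finite.*

*Proof.* Put $a_j(\xi)=t_j^{-2\beta}(1+t_j|\xi|)^{2\beta+2}$. Splitting at $t_j|\xi|=1$ gives $\sum_ja_j(\xi)^{-1}\le C(1+|\xi|)^{-2\beta}$. By Cauchy–Schwarz,
$$(1+|\xi|)^{2\beta}\Big|\sum_j\widehat w_j(\xi)\Big|^2\le C\sum_ja_j(\xi)|\widehat w_j(\xi)|^2 .$$
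Integrate and use Plancherel's theorem. The same bound on tails gives convergence. ∎

## B Matrix fields of small trace for polynomials

We use the following consequence of the main theorem of [11]. Let $Z\subset\mathbb R^d$ be a real algebraic set of codimension at least $k$, defined by polynomials of degree at most $D$. The $h$-neighborhood of its intersection with a fixed ball has volume $O(h^k)$ for bounded $h$. The constant depends only on $d$, $D$, the radius and the bound on $h$.

**Lemma 2.** *Let $Q_0=[0,1]^d$, and let $P:\mathbb R^d\to\mathbb R^n$ be a polynomial of degree at most $\beta$. There are a smooth $\zeta:\mathbb R^d\to[0,1]$ and a smooth symmetric matrix field $\Sigma$ such that:*

- *(i) $0\preceq\Sigma\preceq(1-\zeta)I$, $\ \operatorname{Tr}\Sigma\le N(1-\zeta)$ and $\Sigma P=(1-\zeta)P$;*
- *(ii) $[\zeta]_0+[\Sigma]_0^F\le C$ on $2Q_0$;*
- *(iii) $2Q_0\cap\operatorname{supp}\zeta$ meets at most $C_0L^{d-2\beta-1}$ cubes of $\mathcal D_1$.*

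*Here $C_0$ depends only on $d,\beta$, and not on $L$.*

*Proof.* **1. Slices.** For each $T\subset\{1,\dots,d\}$ of size $\nu$, expand
$$P(x)=\sum_{\alpha\in\mathbb N^T,\ |\alpha|\le\beta}x_T^\alpha\,c_\alpha(x_{T^c}).$$
There are $N$ coefficient vectors. Let the columns of $V$ be a maximal subfamily that is linearly independent over the field of rational functions. Set
$$\omega_T=\det(V^\top V),\qquad M_T=V\operatorname{adj}(V^\top V)V^\top ,$$
with $\omega_T=1$ and $M_T=0$ if $P=0$. Both are polynomials of degree at most $2\beta N$. The polynomial $\omega_T$ is non-negative, nonzero and independent of $x_T$.

Where $\omega_T>0$, the matrix $M_T/\omega_T$ is the orthogonal projection onto the range of $V$. This range contains every $c_\alpha$, because all larger minors of the family $(c_\alpha)$ vanish identically. Hence it contains $P$. By continuity, everywhere,
$$0\preceq M_T\preceq\omega_TI,\qquad\operatorname{Tr}M_T\le N\omega_T,\qquad M_TP=\omega_TP. \tag{1}$$
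Rescale each pair so that $\max_{2Q_0}\omega_T=1$. The sums $\omega=\sum_T\omega_T$ and $M=\sum_TM_T$ also satisfy (1).

**2. The common zero set.** Let $\mathcal K$ be the set of all tuples $(\omega_T)_T$ of non-negative polynomials of degree at most $2\beta N$, with $\omega_T$ independent of $x_T$ and $\max_{2Q_0}\omega_T=1$. This set is compact and does not depend on $n$.

For a tuple in $\mathcal K$, let $Z=\{\omega=0\}$. If $\nu=d$, then $Z$ is empty. Otherwise $\nu=2\beta$, and we claim that $\dim Z\le d-\nu-1$. If not, $Z$ contains a smooth submanifold of dimension $d-\nu$. Its projection onto some set $T^c$ of $d-\nu$ coordinates has non-empty interior. This forces $\omega_T=0$, a contradiction.

By [11], $Z\cap2Q_0$ therefore meets at most $C_0L^{d-2\beta-1}$ cubes of $\mathcal D_1$. On the intersections of $2Q_0$ with all other cubes, $\omega$ has a positive lower bound, which persists for nearby tuples. Cover $\mathcal K$ by finitely many such neighborhoods. We obtain $\eta=\eta(d,\beta,L)>0$ such that, for every tuple, $\{\omega\le2\eta\}\cap2Q_0$ meets at most $C_0L^{d-2\beta-1}$ cubes.

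**3. Cutoff.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$\zeta=\chi(\omega/\eta),\qquad\Sigma=(1-\zeta)M/\omega,$$
with $\Sigma=0$ where $\omega\le\eta$. Then (i) follows from (1), and (iii) from step 2.

On $2Q_0$ we have $\|M\|_F\le\operatorname{Tr}M\le N\omega\le C$. Derivatives of a scalar polynomial of bounded degree are bounded on $2Q_0$ by a multiple of its $L^2(2Q_0)$ norm. Applying this to each entry and summing squares gives $[\omega]_0+[M]_0^F\le C$. This proves (ii). ∎

## C Gluing over positions and scales

**Proposition 1.** *Let $q\in W_2^\beta(\mathbb R^d)^n$. There are smooth vector fields $g_j$ and smooth symmetric matrix fields $\Pi_j$, with $g_{-1}=0$ and $\Pi_{-1}=0$, such that:*

- *(a) $0\preceq\Pi_j\prec I$, $\ \operatorname{Tr}\Pi_j\le N$ and $[\Pi_j]_j^F\le C$;*
- *(b) $g_j\to q$ in $L^2$;*
- *(c) the functions $e_j=[g_j-g_{j-1}]_j+[(I-\Pi_j)g_j]_j$ satisfy*
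$$\sum_{j\ge0}t_j^{-2\beta}\|e_j\|^2_{L^2}\le C\|q\|^2_{W_2^\beta}.$$

*Proof.* Fix an integer $L\ge\max(2,4\cdot3^dC_0)$.

**1. Local polynomials.** For $Q\in\mathcal D_j$, let $P_Q$ be the $L^2(3Q)$ projection of $q$ onto polynomials of degree at most $\beta$. Put
$$\delta_Q=\|q-P_Q\|_{L^2(3Q)},\qquad\delta_j^2=\sum_{Q\in\mathcal D_j}\delta_Q^2,\qquad\delta_{-1}=\|q\|_{L^2}.$$
Split $q$ at frequency $1/t_j$, and apply the Bramble–Hilbert lemma to each component of the low-frequency part. This gives $\delta_j^2\le C\int\min(1,t_j|\xi|)^{2\beta+2}|\widehat q(\xi)|^2d\xi$. Summing geometric series,
$$\sum_{j\ge0}t_j^{-2\beta}(\delta_j+\delta_{j-1})^2\le C\|q\|^2_{W_2^\beta}. \tag{2}$$

Take a smooth non-negative partition of unity $(\theta_Q)_{Q\in\mathcal D_j}$ with $\operatorname{supp}\theta_Q\subset2Q$ and $[\theta_Q]_j\le C$. Define $g_j=\sum_Q\theta_QP_Q$. By convexity, $\|q-g_j\|_{L^2}\le\delta_j$, which proves (b).

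Suppose $x\in2Q\cap2Q'$, with $Q\in\mathcal D_j$ and $Q'\in\mathcal D_j\cup\mathcal D_{j-1}$. The cube of side $t_j$ centered at $x$ lies in $3Q\cap3Q'$. Equivalence of norms on polynomials gives
$$[P_Q-P_{Q'}]_j(x)\le Ct_j^{-d/2}(\delta_Q+\delta_{Q'}),\qquad[P_Q]_j(x)\le Ct_j^{-d/2}\|q\|_{L^2(3Q)}. \tag{3}$$
Define $\|X\|_{(j)}^2=\sum_{Q\in\mathcal D_j}t_j^d\sup_Q[X]_j^2$, which dominates $\|[X]_j\|_{L^2}^2$. For $j\ge1$ we have $g_j-g_{j-1}=\sum_{Q,Q'}\theta_Q\theta_{Q'}(P_Q-P_{Q'})$, with $Q'\in\mathcal D_{j-1}$. Bounded overlap and (3) give, for all $j\ge0$,
$$\|g_j-g_{j-1}\|_{(j)}\le C(\delta_j+\delta_{j-1}),\qquad\|g_j\|_{(j)}\le C\|q\|_{L^2}. \tag{4}$$

**2. The matrix fields.** Apply Lemma 2 to $P_Q$, after rescaling $Q$ to $Q_0$, to obtain $\zeta_Q$ and $\Sigma_Q$. Set
$$\zeta_j=\sum_{Q\in\mathcal D_j}\theta_Q\zeta_Q,\qquad\Sigma_j=\sum_{Q\in\mathcal D_j}\theta_Q\Sigma_Q,\qquad\Pi_j=\Sigma_j+\zeta_j\Pi_{j-1}.$$
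By induction, $0\preceq\Pi_j\preceq I$ and $\operatorname{Tr}\Pi_j\le N$.

For $l\le j$, separating the term without derivatives gives
$$[\zeta_l]_j\le\zeta_l+CL^{l-j},\qquad[\Sigma_l]^F_j\le N(1-\zeta_l)+CL^{l-j}.$$
Hence $b_l=\max(N,[\Pi_l]_j^F)$ satisfies $b_l\le(1+CL^{l-j})b_{l-1}$. The product $\prod_{l\le j}(1+CL^{l-j})$ is bounded. Writing $Z_{ij}=\prod_{i<l\le j}\zeta_l$, we conclude that
$$[\Pi_j]_j^F\le C,\qquad[Z_{ij}]_j\le C. \tag{5}$$

**3. The support of $Z_{ij}$.** A cube of $\mathcal D_l$ meets $2Q'$ for only $3^d$ cubes $Q'\in\mathcal D_l$. By Lemma 2(iii), the proportion of its $L^d$ children that meet $\operatorname{supp}\zeta_l$ is at most $3^dC_0L^{-2\beta-1}\le L^{-2\beta}/4$. Iterating over $l=i+1,\dots,j$ gives
$$\operatorname{vol}(Q\cap\operatorname{supp}Z_{ij})\le(L^{-2\beta}/4)^{j-i}\operatorname{vol}(Q),\qquad Q\in\mathcal D_i. \tag{6}$$

**4. The residuals.** Let $r_j=(I-\Pi_j)g_j$. By Lemma 2(i), $r_j=\zeta_jr_{j-1}+f_j$, where
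$$f_j=\zeta_j(I-\Pi_{j-1})(g_j-g_{j-1})+\sum_{Q,Q'\in\mathcal D_j}\theta_Q\theta_{Q'}\big((1-\zeta_Q)I-\Sigma_Q\big)(P_{Q'}-P_Q).$$
By (3)–(5), $\|f_j\|_{(j)}\le C(\delta_j+\delta_{j-1})$. Since $r_j=\sum_{i=0}^jZ_{ij}f_i$, (5) and (6) yield
$$t_j^{-\beta}\big\|[r_j]_j\big\|_{L^2}\le C\sum_{i=0}^j2^{i-j}\,t_i^{-\beta}(\delta_i+\delta_{i-1}).$$
Young's inequality for sequences, (2) and (4) prove (c).

Finally, multiply each $\Pi_j$ by $1-t_j^{\beta+1}/2$, so that $\Pi_j\prec I$. By (4) and (5), this changes $\|e_j\|_{L^2}$ by at most $Ct_j^{\beta+1}\|q\|_{L^2}$, which preserves (c). ∎

## D From small trace to few squares: proof of Theorem 1

First suppose the sum has $n<\infty$ terms. Apply a bounded linear extension operator to each term, so that $q\in W_2^\beta(\mathbb R^d)^n$.

Interpolate the fields of Proposition 1 linearly in a time variable $s\in[-1,\infty)$. A dot denotes $\partial_s$. For $s\in(j-1,j)$, with $e_{-1}=0$,
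$$[\dot g_s]_j+[(I-\Pi_s)g_s]_j\le C(e_j+e_{j-1}). \tag{7}$$

**1. Projections of rank $\bar J$.** Let $G$ be a $\bar J\times n$ matrix of independent standard Gaussians. At each $(x,s)$, define
$$Y=G\Pi,\qquad S=Y^\top Y+I-\Pi,\qquad B=\begin{pmatrix}S^{-1}Y^\top\\ I_{\bar J}-YS^{-1}Y^\top\end{pmatrix},\qquad\Lambda=\begin{pmatrix}Y&I_{\bar J}\end{pmatrix}.$$
The matrix $S$ is invertible because $\Pi\prec I$, and $B$ is injective because $\Lambda B=I_{\bar J}$. Let $R$ be the orthogonal projection of $\mathbb R^{n+\bar J}$ onto the range of $B$. For every $G$, it is continuous in $(x,s)$ and smooth on each strip $j-1\le s\le j$. At $s=-1$ it projects onto $\{0\}\times\mathbb R^{\bar J}$.

Write $\tilde g=(g_s,0)\in\mathbb R^{n+\bar J}$. Direct multiplication gives $\tilde g-BYg_s=(y,-Yy)$, where $y=S^{-1}(I-\Pi)g_s$. Therefore
$$(I-R)\tilde g=(I-R)\begin{pmatrix}I\\-Y\end{pmatrix}S^{-1}(I-\Pi)g_s. \tag{8}$$
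Next, differentiate $(I-R)B=0$ and multiply on the right by $\Lambda R$. Since $B\Lambda R=R$, every first-order derivative satisfies
$$\partial R=X+X^\top,\qquad X=(\partial R)R=(I-R)(\partial B)\Lambda R. \tag{9}$$

**2. Transport.** The matrix $\Omega=\dot RR-R\dot R$ is skew-symmetric. Hence the solution of $\dot U=\Omega U$, $U_{-1}=I$, is orthogonal. From $R^2=R$ we get $\Omega R=\dot RR$ and $R\Omega=-R\dot R$, so $U^\top RU$ is constant in $s$.

It follows that $u_s=U^\top R\tilde g$ takes values in $\{0\}\times\mathbb R^{\bar J}$, which we identify with $\mathbb R^{\bar J}$. We have $u_{-1}=0$ and
$$|u_s|=|R\tilde g|,\qquad\dot u_s=U^\top\big(R\,\dot{\tilde g}+\dot R(I-R)\tilde g\big). \tag{10}$$

**3. Moments of $S^{-1}$.** Put $a_*=(\bar J-N+1)/2=8\beta+29/2$. Say that a random field $X$ has *weight* $w\ge0$ if
$$\sup_{x,s}\mathbb E\|X(x,s)\|^a\le C_a\quad\text{for every }a>0\text{ with }aw<a_*,$$
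where $C_a$ depends only on $a,d,\beta$. By Hölder's inequality, weights add under products.

On the strip $j-1<s<j$, let $\nabla^i$ denote any product of $i$ operators among $t_j\partial_{x_1},\dots,t_j\partial_{x_d},\partial_s$, at most $\beta+1$ of them spatial. Proposition 1(a) bounds $\nabla^i\Pi$ in Frobenius norm. Thus $\nabla^iY$ and $\nabla^iS$ have weight $0$.

We claim that $S^{-1}$ has weight $1$. Fix $(x,s)$. Let $E$ be spanned by the eigenvectors of $\Pi$ with eigenvalue greater than $N/(N+1)$. The trace bound gives $\dim E\le N$. If $E=\{0\}$, then $\|S^{-1}\|\le N+1$. Otherwise, let $\sigma$ be the least singular value of $G$ restricted to $E$. For $v=v_1+v_2\in E\oplus E^\perp$,
$$v^\top Sv\ge|Yv|^2+\frac{|v_2|^2}{N+1},\qquad\frac\sigma2|v_1|\le|Yv_1|\le|Yv|+\|Y\|\,|v_2|.$$
Hence $\|S^{-1}\|\le C(1+\|Y\|^2)(1+\sigma^{-2})$.

The space $E$ is deterministic, so $G|_E$ is standard Gaussian in an orthonormal basis. The quantity $\sigma^{-2}$ is at most the trace of its inverse Gram matrix. Each diagonal entry of that inverse is the reciprocal of a chi-squared variable with $\bar J-\dim E+1\ge2a_*$ degrees of freedom. It therefore has finite moments of every order below $a_*$. This proves the claim.

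**4. Moments of derivatives.** Differentiating the inverse shows that $\nabla^iS^{-1}$ and $\nabla^iB$ have weight $i+1$. Since $\|R\|=1$, induction using (9) shows that $\nabla^iR$ has weight $2i$. So $\nabla^i\Omega$ has weight $2i+2$.

For a spatial multi-index $\alpha\ne0$, variation of constants gives
$$\partial^\alpha U_s=U_s\int_{-1}^sU_{s'}^\top\sum_{0<\gamma\le\alpha}\binom\alpha\gamma\,\partial^\gamma\Omega_{s'}\,\partial^{\alpha-\gamma}U_{s'}\,ds'.$$
We deduce by induction that $t_j^{|\alpha|}\partial^\alpha U$ has weight $4|\alpha|$ for $|\alpha|\le\beta+1$. Indeed, on strip $l$, each term of the integrand multiplied by $t_l^{|\alpha|}$ has weight
$$2|\gamma|+2+4(|\alpha|-|\gamma|)\le4|\alpha|<a_*.$$
Minkowski's inequality then applies, and $\sum_{l\le j}(t_j/t_l)^{|\alpha|}\le2$.

By (8) and (10), $\dot u_s=X_1\dot g_s+X_2(I-\Pi_s)g_s$, where
$$X_1=U^\top R\begin{pmatrix}I\\0\end{pmatrix},\qquad X_2=U^\top\dot R(I-R)\begin{pmatrix}I\\-Y\end{pmatrix}S^{-1}.$$
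Both $[X_1]_j$ and $[X_2]_j$ have weight $4(\beta+1)+3$. Twice this number is $8\beta+14<a_*$, so their second moments are bounded.

**5. Conclusion.** The fields $g_s$ and $\Pi_s$ are deterministic. Integrating over one strip and using (7) gives, at every $x$,
$$\mathbb E\,[u_j-u_{j-1}]_j^2\le C(e_j+e_{j-1})^2 .$$
Likewise, (8) and (10) give $\mathbb E\,(|g_j|-|u_j|)^2\le Ce_j^2$. By Proposition 1(c), some realization of $G$ satisfies
$$\sum_{j\ge0}t_j^{-2\beta}\Big(\big\|[u_j-u_{j-1}]_j\big\|_{L^2}^2+\big\||g_j|-|u_j|\big\|_{L^2}^2\Big)\le C\|q\|^2_{W_2^\beta}.$$
By Lemma 1, the fields $u_j$ converge in $W_2^\beta$ to a field $u$ with $\|u\|_{W_2^\beta}\le C\|q\|_{W_2^\beta}$. Since $g_j\to q$ in $L^2$, we have $|u|=|q|$. The components of $u$, restricted to $\mathcal X$, are the required functions.

For a countable sum, apply this result to the partial sums. The resulting fields are bounded in $W_2^\beta(\mathcal X)^{\bar J}$. By Rellich's theorem, a subsequence converges weakly and almost everywhere. Its limit satisfies $|u|^2=p$ and the same norm bound. ∎

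## E Lower bounds on the number of squares

Write $x=(x',x'')\in\mathbb R^b\times\mathbb R^{d-b}$. For $r<\operatorname{py}(b,\ell)$, choose a vector $\Phi$ of polynomials of degree at most $\ell$ on $\mathbb R^b$ such that $|\Phi|^2$ is not a sum of $r$ polynomial squares. For every integer $D\geq1$,
$$\inf\Big\{\big\||\pi|-|\Phi|\big\|_{L^2((-1,1)^b)}\ :\ \pi:\mathbb R^b\to\mathbb R^r\text{ polynomial},\ \deg\pi<D\Big\}>0. \tag{11}$$
Indeed, the objective is continuous and coercive on a finite-dimensional space, so the infimum is attained.

### Proof of Theorem 2

**1. The density.** Take $r=\operatorname{py}(b,\ell)-1$. Choose cubes $Q_i=z_i+[-\rho_i,\rho_i]^d$, $i\ge1$, whose doubles are disjoint and lie in a compact subset of $\mathcal X$. Let $\chi_i$ be smooth, equal to $1$ on $Q_i$ and supported in $2Q_i$. Define
$$q(x)=\sum_ia_i\,\chi_i(x)\,h_i^\ell\,\Phi\big((x'-z_i')/h_i\big).$$
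The coefficients of $h^\ell\Phi(\cdot/h)$ are bounded for $h\in(0,1]$. We can therefore choose $a_i>0$ so that the $i$-th term has $C^i$ norm at most $2^{-i}$ for every $h_i\in(0,1]$. Then choose $h_i\le\rho_i$ such that
$$\lambda_i:=a_i^{-1}\rho_i^{-(d-b)/2}h_i^{\beta-\ell-b/2}\longrightarrow0 .$$
The components of $q$ belong to $C_c^\infty(\mathcal X)$.

Suppose $|u|=|q|$ with $u\in W_2^\beta(\mathcal X)^r$. By Fubini's theorem, $Q_i$ has a slice $x''=y_i$ on which this identity holds almost everywhere and $u$ has $W_2^\beta$ norm $O(\rho_i^{-(d-b)/2})$. On $(-1,1)^b$, set
$$v_i(y)=a_i^{-1}h_i^{-\ell}u(z_i'+h_iy,y_i).$$
Then $|v_i|=|\Phi|$, and the derivatives of $v_i$ of order $\beta$ have $L^2$ norm $O(\lambda_i)$. By the Bramble–Hilbert lemma, $v_i$ is within $O(\lambda_i)$ in $L^2$ of a polynomial of degree less than $\beta$. This contradicts (11). Normalizing $|q|^2$ gives the density.

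**2. Polynomials requiring many squares.** We use [10, proof of Proposition 3.3]. For $k\ge1$ and a general set $Z$ of $\binom{k+1}2$ points in $\mathbb R^2$, the space $\mathcal S$ of polynomials of degree at most $k$ vanishing on $Z$ has dimension $k+1$. Its pairwise products span a space $\mathcal S^2$ of dimension $\binom{k+2}2$.

Consider $\mathcal S^{\otimes a}$ in $a$ separate pairs of variables. Sums of squares of its elements form a convex cone that spans $(\mathcal S^2)^{\otimes a}$, so the cone has non-empty interior in that space.

Suppose an element of the cone equals $\sum_{i\le r}\pi_i^2$ for polynomials $\pi_i$. Leading terms of squares cannot cancel, so each $\pi_i$ has degree at most $k$ in each pair. It also vanishes whenever one pair lies in $Z$. Hence $\pi_i\in\mathcal S^{\otimes a}$. If $r$ squares always suffice, counting dimensions gives $r(k+1)^a\ge\binom{k+2}2^a$. Thus
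$$\operatorname{py}(2a,ak)\ge(1+k/2)^a .$$

For $d\geq 2$ and $\beta\ge3$, take
$$a=\min\big(\lfloor d/2\rfloor,\lfloor(\beta-1)/2\rfloor\big),\qquad k=\lfloor(\beta-1)/a\rfloor-1\ge1 .$$
The pair $(b,\ell)=(2a,ak)$ is admissible, and $a\ge\min(d,\beta)/4$. Moreover, $1+k/2=\lceil\beta/a\rceil/2\ge\mu$. For $\beta=2$, use $\operatorname{py}(1,1)=2$. ∎

### Proof of Corollary 1

Only the upper bound in terms of $\mu$ remains. Since $\beta/\nu\le\mu$ and $e(1+\mu)\le\mu^5$, we have
$$N\le\big(e(1+\beta/\nu)\big)^\nu\le\mu^{10\min(d,\beta)}.$$
Also $N\ge\beta+1$, so $\bar J\le23N$. Finally, $23\le\mu^8\le\mu^{4\min(d,\beta)}$. ∎

## F The rank of Gaussian PSD models

### Proof of Theorem 3

We use two results of [1, Appendix B.3], together with the extension result in [1, Appendix A.1]. For $\tau=\varepsilon^{-2/\beta}$ and $m$ as in the theorem, they give the following.

- Each $g\in W_2^\beta(\mathcal X)\cap L^\infty(\mathcal X)$ admits $\theta\in\mathcal H_\tau$ with $\|\theta-g\|_{L^2(\mathcal X)}\le C\varepsilon\|g\|_{W_2^\beta}$ and $\|\theta\|_{\mathcal H_\tau}\le C\tau^{d/4}\|g\|_{W_2^\beta}$.
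- With probability at least $1-\delta$, the orthogonal projection $P_m$ onto the span of the $k_\tau(\cdot,x_i)$ satisfies $\sup_{x\in\mathcal X}\|(I-P_m)k_\tau(\cdot,x)\|_{\mathcal H_\tau}\le\varepsilon\tau^{-d/4}$.

The event in the second statement does not depend on $p$. Take $u=(u_1,\dots,u_{\bar J})$ from Theorem 1, with $\|u\|^2_{W_2^\beta}\le C\|p\|_{\rm sos}$. Its components are bounded because $p$ is bounded. Let $\theta_i$ approximate $u_i$, and set $v_i=P_m\theta_i$. The reproducing property gives $\|v_i-u_i\|_{L^2(\mathcal X)}\le C\varepsilon\|u_i\|_{W_2^\beta}$.

The model $f=|v|^2$ has rank at most $\bar J$ and satisfies $\operatorname{Tr}(AK)\le\sum_i\|\theta_i\|^2_{\mathcal H_\tau}$. The inequality $|\sqrt f-\sqrt p|\le|v-u|$ completes the proof. ∎

### Proof of Theorem 4

Take $\Phi$ as in (11). We may assume that its degree is exactly $\ell$, since a smaller degree strengthens the conclusion. Set
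$$h=\tau^{-1/2-\kappa},\qquad q(x)=h^\ell\Phi(x'/h),\qquad z=\|q\|_{L^2(\mathcal X)},\qquad p=|q|^2/z^2 .$$
As $\tau\to\infty$, the coefficients of $q$ converge to those of the leading homogeneous part of $\Phi$. Hence $z$ is bounded above and below, and $\|p\|_{\rm sos}\le C$.

Write $f=|v|^2$ with $v\in\mathcal H_\tau^r$. The reproducing property and scaling give $|\partial^\alpha v|\le C_\alpha\tau^{(a+|\alpha|)/2}$. For every $x''$, the function $y\mapsto zh^{-\ell}v(hy,x'')$ therefore differs on $(-1,1)^b$ from its Taylor polynomial of degree less than $D$ by at most
$$C_D\,h^{-\ell}\tau^{a/2-\kappa D}.$$
Fix $D$ large enough that this tends to zero. By (11), for all large $\tau$ and all $x''$,
$$\big\|\,zh^{-\ell}|v(h\,\cdot,x'')|-|\Phi|\,\big\|_{L^2((-1,1)^b)}\ge c .$$
Changing variables and integrating over $x''$ gives $\|\sqrt f-\sqrt p\|_{L^2(\mathcal X)}\ge c'h^{\ell+b/2}$, which is the claimed bound. ∎
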